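# The Limits of Superefficiency in Ferromagnetic $p$-Spin Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p\ge3$, Mukherjee, Son and Bhattacharya found isolated points in the $p$-spin Curie–Weiss model at which the maximum likelihood (ML) estimates converge at rate $N^{3/4}$. We study how far this superefficiency extends, at magnetic fields $h>0$, to ferromagnets on arbitrary weighted hypergraphs with hyperedges of size at most $p$. We show that there is a critical field $h_p^*$, with
$$\tfrac12\log(p-1)\le h_p^*\le\tfrac12\log(p-1)+0.0222,$$
above which the susceptibility is bounded uniformly in the hypergraph, the couplings and the temperature. For hypergraphs of girth greater than $g$, the critical field tends to $\frac12\log(p-1)$ as $g\to\infty$. Above $h_p^*$, the ML estimate of $h$ is never superefficient, provided the total coupling at each spin is bounded. Below $h_p^*$, we characterize the sets on which faster rates are possible. For $\frac12<\gamma<1$, no estimator of $h$ converges at rate $N^\gamma$ on a set of packing dimension greater than $1/\gamma-1$. On every compact subset of $(0,h_p^*)$ of smaller packing dimension, the ML estimate attains this rate in a suitable ferromagnet.

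## 1. Introduction

The Ising model is a basic model for dependent binary data, and its higher-order versions allow groups of variables to interact. Let $\mathcal E$ be a finite family of nonempty subsets of $\{1,\dots,N\}$, each of size at most $p$, with couplings $J_A>0$. A *ferromagnet of order $p$* is the distribution on $\{-1,1\}^N$ given by
$$\mathbb P_{\beta,h}(\sigma)\propto\exp\{\beta H_N(\sigma)+hS_N(\sigma)\},\qquad H_N=\sum_{A\in\mathcal E}J_A\sigma_A,\quad S_N=\sum_{i=1}^N\sigma_i, \tag{1.1}$$
where $\beta\ge0$ and $\sigma_A=\prod_{i\in A}\sigma_i$. We consider estimating one of $\beta,h$ from a single sample, when the other parameter and the couplings are known.

The $p$-spin Curie–Weiss model is the case $H_N=N^{1-p}S_N^p$. Mukherjee, Son and Bhattacharya [MSB] obtained the limiting distributions of its ML estimates at all parameter points. For $p\ge3$ they found a special point $(\check\beta_p,\check h_p)$ with $\check h_p>0$, together with its mirror image when $p$ is even, at which the rate improves from $N^{1/2}$ to $N^{3/4}$. This is a higher-order effect. For $p=2$ and $h>0$, the GHS inequality [GHS] bounds the Fisher information for $h$ by $N/h$ in every ferromagnet.

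In this paper we ask how far the discovery of [MSB] can be pushed within (1.1). Can superefficiency occur at arbitrarily strong fields? Can it occur at many fields in one model, and at what rates? Our answers are as follows.

- There is a critical field $h_p^*$ above which no ferromagnet of order $p$ has diverging susceptibility, whatever its degrees, couplings or temperature. We locate it within $0.0222$ for every $p\ge3$, and exactly in the limit of large girth (Theorem 2.1). It is strictly larger than $\check h_p$.

- Above $h_p^*$, in models with bounded total coupling per spin, any estimator of either parameter is superefficient at only countably many values. The ML estimate of $h$ is superefficient at none (Theorem 2.2).

- Below $h_p^*$, superefficiency can occur on Cantor sets. A covering condition is necessary for the rate $N^\gamma$, for every model and every estimator. Within compact subsets of $(0,h_p^*)$ it is also sufficient, for the ML estimate in a suitable ferromagnet (Theorem 2.3).

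We do not determine $h_p^*$ exactly. We conjecture that it equals $\frac12\log(p-1)$.

### 1.1. Related Work

ML estimation in the 2-spin Curie–Weiss model was studied by Comets and Gidas [CG]. Extensions of [MSB] to other interactions that depend only on $S_N$ appear in [CR, CD]. For pair interactions, lower bounds based on correlation inequalities are given in [MR], and block models with several estimation rates in [BM]. Le Cam [LC] showed that superefficiency in regular models is confined to null sets, and Vovk [V] that it is confined to countable sets. Our lower bounds adapt Vovk's idea of choosing the sample size according to the distance between two parameter values.

The Lee–Yang theorem [LY] excludes phase transitions at $h\neq0$ for pair ferromagnets. Its hypergraph extensions [SF, LSS] need conditions that the interactions in (1.1) generally violate, and ferromagnets with many phase transitions were constructed in [FS]. Barvinok [B] recently proved zero-freeness for general multi-spin interactions in a strong field. There the required field grows with the total interaction at a spin. We know of no earlier bound for (1.1) with $p\ge3$ that is uniform in the couplings and degrees.

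The constant $p-1$ is familiar from coding theory. It governs the count of irreducible codewords by Dumer, Kovalev and Pryadko [DKP], whose exploration underlies (3.2) below, and the stability condition for low-density parity-check codes [DRU, RU]. Those results concern hard constraints. The difficulty here is that a spin may take part in arbitrarily many weak interactions. We also use the Fortuin–Kasteleyn decomposition [FK], a backbone expansion in the spirit of [A], and a recursion along paths in the spirit of [W].

### 1.2. Organization

Section 2 states the results, and Section 3 proves them. The two constructions used in the proofs are given in the Appendix.

## 2. Main Results

### 2.1. Preparations

Fix $p\ge3$. A ferromagnet is *pure* if all its hyperedges have size exactly $p$. Its *interaction norm* is $\|J\|=\max_i\sum_{A\ni i}J_A$. Its *girth* is half the length of the shortest cycle in the vertex–hyperedge incidence graph. For $h>0$ and $g\ge1$, let
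$$\chi_{p,g}(h)=\sup\frac{\operatorname{Var}_{\beta,h}(S_N)}{N},$$
where the supremum is over all $N$, all $\beta$, and all ferromagnets of order $p$ with girth greater than $g$. The case $g=1$ imposes no restriction, and we write $\chi_p=\chi_{p,1}$. Raising the field amounts to adding hyperedges of size one, so $\chi_{p,g}$ is nonincreasing. Define
$$h^*_{p,g}=\inf\{h>0:\chi_{p,g}(h)<\infty\},\qquad h_p^*=h_{p,1}^*,$$
and
$$h_p=\tfrac12\log(p-1),\qquad \varepsilon_*=\tfrac12\Big\{\log(1+e)-1-\frac1{1+e}\Big\}=0.02216\ldots$$

Let $F_N(h)$ be the log-partition function, with $\beta$ fixed. The ML estimate $\hat h_N$ solves $F_N'(\hat h_N)=S_N$, and equals $\pm\infty$ if $S_N=\pm N$. An estimator $\tilde h_N$ is *$a_N$-consistent* at $h$ if $a_N(\tilde h_N-h)$ is bounded in probability. It is *superefficient* at $h$ if $N^{1/2}(\tilde h_N-h)\to0$ in probability. The same terms apply to $\beta$. A sequence of models always has one model on $N$ spins for each $N$.

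### 2.2. The Critical Field

**Theorem 2.1** (Susceptibility of ferromagnets of order $p$). *Fix $p\ge3$.*

1. *If $h>h_p+\varepsilon_*$, then for every ferromagnet of order $p$, every $\beta\ge0$ and every $i$,*
$$\sum_j\operatorname{Cov}_{\beta,h}(\sigma_i,\sigma_j)\le4e^{-2h}\Big(1+\frac1{2e(h-h_p-\varepsilon_*)}\Big).$$
2. *If $h>h_p$, there are $g$ and $K$, depending only on $h-h_p$, such that this sum is at most $K$ whenever the girth exceeds $g$.*
3. *If $0<h<h_p$, then $\chi_{p,g}(h)=\infty$ for every $g$.*

*Consequently, $h_p\le h_p^*\le h_p+\varepsilon_*$ and $\lim_{g\to\infty}h^*_{p,g}=h_p$.*

To compare with the Curie–Weiss model, put $r=\sqrt{p(p-2)}/(p-1)$. The formula for $\check h_p$ in [MSB] can be rewritten as
$$h_p-\check h_p=\tfrac12\{r-\log(1+r)\}\in(0.12,\,0.16).$$
Thus the special point of [MSB] is not extremal, but it lies within $0.18$ of $h_p^*$ for every $p$.

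### 2.3. Estimation Above the Critical Field

**Theorem 2.2** (Absence of superefficiency). *Consider a sequence of ferromagnets of order $p\ge3$ with bounded interaction norms.*

1. *For $\beta>0$ and $h>h_p^*$, the Fisher informations for $h$ and for $\beta$ are $O(N)$. The estimate $\hat h_N$ is $N^{1/2}$-consistent and is not superefficient.*
2. *For known $\beta>0$, any estimator of $h$ is superefficient at only countably many $h>h_p^*$. For known $h>h_p^*$, any estimator of $\beta$ is superefficient at only countably many $\beta>0$.*

### 2.4. Estimation Below the Critical Field

Call $E\subset\mathbb R$ *$s$-thin* if $E=\bigcup_{j\ge1}E_j$, where each $E_j$ can be covered by $C_j\delta^{-s}$ intervals of length $\delta$, for all $\delta\in(0,1]$. The packing dimension $\dim_PE$ is the infimum of the $s$ for which $E$ is $s$-thin [F, Chapter 3].

**Theorem 2.3** (Sets of fast estimation). *Fix $p\ge3$, $\beta>0$ and $\gamma\in(\frac12,1)$, and put $s=1/\gamma-1$.*

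1. *Let the $H_N$ in (1.1) be arbitrary real functions, and let $\tilde h_N$ be any estimators. Then the set of $h\in\mathbb R$ at which $\tilde h_N$ is $N^\gamma$-consistent is $s$-thin.*
2. *Let $E$ be an $s$-thin set contained in a compact subset of $(0,h_p^*)$. Then there is a sequence of pure ferromagnets of order $p$, with bounded interaction norms, in which $\hat h_N$ is $N^\gamma$-consistent at every $h\in E$. This also holds with $\gamma=1$ when $E$ is countable.*

For a compact $E\subset(0,h_p^*)$ with $0<\dim_PE<1$, the supremum of the exponents attainable on all of $E$ is therefore
$$\frac1{1+\dim_PE}.$$
In particular, the rate $N^{3/4}$ of [MSB] can hold on a Cantor set of dimension $1/3$, and on no set of larger packing dimension. The models in part (2) depend on $E$, $\gamma$ and $\beta$, and are disjoint unions of blocks. We make no such claim for vertex-transitive hypergraphs.

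## 3. Proofs of the Main Results

We first rewrite (1.1) as a system of soft parity checks and prove a differential inequality for it (Lemma 3.1). This gives parts (1) and (2) of Theorem 2.1. Part (3) is proved in Appendix A. The statistical results follow in Sections 3.4 and 3.5.

### 3.1. Parity Systems

Put $x_i=(1-\sigma_i)/2$, $|x|=\sum_ix_i$, and $z_A=\sum_{i\in A}x_i\bmod2$. Let
$$\lambda=e^{-2h},\qquad\theta_A=e^{-2\beta J_A},\qquad\ell=(p-1)\lambda,\qquad\partial=\lambda\frac{d}{d\lambda}.$$
Then (1.1) is proportional to $\lambda^{|x|}\prod_A\theta_A^{z_A}$, and $h>h_p$ means $\ell<1$.

We call the $x_i$ *variables* and the hyperedges *checks*. We allow empty and repeated checks, and *hard* checks, for which $\theta_A=0$ (with $0^0=1$). For a set $T$ of checks, define
$$Z_T=\sum_x\lambda^{|x|}\prod_{A\notin T}\theta_A^{z_A}\prod_{A\in T}\theta_A^{1-z_A},\qquad\mu_T=\frac{Z_T}{Z_\emptyset}.$$
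We have $\theta_A^{z_A}=\frac12(1+\theta_A)(1+t_A\sigma_A)$, with $t_A=(1-\theta_A)/(1+\theta_A)$. So, up to a constant factor, $Z_\emptyset$ is a polynomial in the $t_A$ with nonnegative coefficients. Passing to $Z_T$ changes the signs of some $t_A$. Hence $0\le\mu_T\le1$.

Write $\langle\cdot\rangle$ for expectation. The Griffiths inequalities [Gi] state that $\langle\sigma_B\rangle\ge0$ and $\operatorname{Cov}(\sigma_B,\sigma_{B'})\ge0$. They imply
$$\partial\langle f\rangle\le0\quad\text{whenever $f$ is a nonnegative combination of the }\sigma_B. \tag{3.1}$$
This covers the indicators of $\{z_B=0\}$ and of $\{x_i=0\text{ for all }i\in B\}$. These facts remain true when some variables are *free*, meaning that they are omitted from $|x|$.

A *subsystem* is obtained by any sequence of the following operations: deleting a check, making it hard, replacing it by a subset, and removing a variable (setting it to $0$). A given system has finitely many subsystems. A set $T$ of checks is *admissible* if each of its members contains at most $p-1$ variables.

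Suppose an admissible $T$ contains a hard check $B=\{i_1,\dots,i_r\}$. Every configuration contributing to $Z_T$ has a first index $k$ with $x_{i_k}=1$. Therefore
$$\mu_T=\sum_{k=1}^rw_k\mu^{(k)},\qquad w_k=\lambda\,\mathbb P(x_{i_1}=\dots=x_{i_k}=0). \tag{3.2}$$
Here $\mu^{(k)}$ is $\mu_{T\triangle\{A:\,i_k\in A\}}$ in the subsystem with $i_1,\dots,i_k$ removed. The new set of checks is admissible, since every check containing $i_k$ has lost a variable. By (3.1), $\partial w_k\le w_k$. Thus
$$\partial\mu_T\le\mu_T+\sum_kw_k\,\partial\mu^{(k)},\qquad w:=\sum_kw_k\le\ell. \tag{3.3}$$

Let $\eta(u)=u\log(1/u)$, with $\eta(0)=0$. Fix a system of order $p$ with no free variables, and fix $\lambda\in(0,1)$. Let $D$ be the maximum of $0$ and of $\partial\mu_{\{B\}}$, over all subsystems and all their hard checks $B$ with $|B|\le p-1$.

**Lemma 3.1.** *Let $M\in(0,1)$, $\kappa=(1-M)e^M$ and $C>0$ satisfy $\ell e^{1/C}\le\kappa$. Suppose that either $M=1/(1+e)$ or $D\le CM$. Then, in every subsystem and for every admissible $T$,*
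$$\partial\mu_T\le C\eta(\mu_T). \tag{3.4}$$

*Proof.* We use induction on the number of variables plus the number of checks that are not hard. We prove at the same time that
$$\partial\mu_T\le C\mu_T\log(\kappa/\mu_T)\quad\text{if $T$ contains a hard check.} \tag{3.5}$$
Since $\kappa<1$, this is stronger than (3.4). The case $T=\emptyset$ is trivial. Write $\mu=\mu_T$.

*Case 1: $T$ contains a hard check.* If that check is empty, then $\mu\equiv0$. Otherwise, (3.3), the induction hypothesis and the concavity of $\eta$ give
$$\partial\mu\le\mu+C\sum_kw_k\eta(\mu^{(k)})\le\mu+C\mu\log(w/\mu)\le C\mu\log(\ell e^{1/C}/\mu).$$
This proves (3.5).

*Case 2: $T$ contains no hard check.* Choose $A\in T$ and write $\theta=\theta_A$. Let $d=\mu_{T\setminus\{A\}}$ in the subsystem with $A$ deleted. Let $a=\mu_{\{A\}}$ and $b=\mu_T$ in the subsystem with $A$ made hard. Apply the identity $\theta^z=\theta+(1-\theta)\mathbf 1\{z=0\}$ to both $Z_T$ and $Z_\emptyset$. This gives
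$$\mu=(1-\pi)d+\pi b,\qquad\pi=\frac{1-\theta}{1+\theta a}.$$
Since $\partial\pi=-\pi(1-\pi)\partial a/(1+a)$ and $(1-\pi)(d-b)=\mu-b$,
$$\partial\mu=(1-\pi)\partial d+\pi\,\partial b+\pi(\mu-b)\frac{\partial a}{1+a}. \tag{3.6}$$

We claim that
$$0\le\frac{\partial a}{1+a}\le CM. \tag{3.7}$$
The lower bound follows from (3.1), because $1/(1+a)$ is the probability of $\{z_A=0\}$ when $A$ is deleted. The upper bound is immediate if $D\le CM$. If $M=1/(1+e)$, then $\kappa=Me^{1+M}$, so
$$\max_{u\ge0}\{u\log(\kappa/u)-Mu\}=\kappa e^{-1-M}=M.$$
The induction hypothesis (3.5), applied to $a$, then gives $\partial a\le CM(1+a)$.

If $b\ge\mu$, the last term of (3.6) is nonpositive, and (3.4) follows by induction and concavity. Otherwise put $u=b/\mu\in[0,1)$. Apply (3.4) to $d$ and (3.5) to $b$, and use (3.7) and $d\log(\mu/d)\le\mu-d$. We obtain
$$\begin{aligned}\frac{\partial\mu}C-\eta(\mu)&\le(1-\pi)d\log\frac\mu d+\pi b\log\frac{\kappa\mu}b+\pi M(\mu-b)\\&\le\pi\mu\Big\{u\log\frac\kappa u-(1-M)(1-u)\Big\}.\end{aligned}$$
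The expression in braces is concave in $u$. Its maximum is at $u=\kappa e^{-M}=1-M$, where it vanishes. ∎

### 3.2. Proof of Theorem 2.1 (1)

The odds of $\{x_i=1\}$ are $R=\lambda\mu_T$, where $T$ is the admissible set of checks containing $i$, in the subsystem with $i$ removed. Whenever (3.4) holds,
$$\sum_j\operatorname{Cov}(\sigma_i,\sigma_j)=4\,\partial\frac R{1+R}\le4\lambda\{\mu_T+C\eta(\mu_T)\}\le4\lambda(1+C/e). \tag{3.8}$$
Take $M=1/(1+e)$, for which $\kappa=e^{-2\varepsilon_*}$. Lemma 3.1 applies with $1/C=\log(\kappa/\ell)=2(h-h_p-\varepsilon_*)$. ∎

### 3.3. Proof of Theorem 2.1 (2)

Let $\ell<1$, and let the girth exceed $g$, where $g$ will be chosen below. Define $M$ by $(1-M)e^M=\sqrt\ell$, and put
$$C=\max\{2/\log(1/\ell),\,D/M\}.$$
Lemma 3.1 applies. We will use it to bound $D$ by a constant plus a small multiple of $C$.

A *state* consists of a subsystem, a set $U$ of its variables that are declared free, and a hard check $B$ with $|B|\le p-1$ and $B\cap U=\emptyset$. Its *depth* is $|U|$. Put
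$$a=\mu_{\{B\}},\qquad Q=\frac{\partial a}{1-a^2}.$$
Both (3.2) and (3.3) hold in a state. In particular, $a\le\ell$.

*Step 1: the recursion.* Consider the term $\mu^{(k)}$ in (3.2), and write $j=i_k$. Remove $i_1,\dots,i_{k-1}$, replace $B$ by $\{i_{k+1},\dots,i_r\}$, and declare $j$ free. In this system $\mu^{(k)}$ is the odds of $\{x_j=1\}$, so
$$\langle\sigma_j\rangle=\frac{1-\mu^{(k)}}{1+\mu^{(k)}}.$$
Let $A_1,\dots,A_n$ be the checks now containing $j$. Expand
$$\prod_{i=1}^n(1+t_{A_i}\sigma_{A_i})=1+\sum_{i=1}^nt_{A_i}\sigma_{A_i}\prod_{l>i}(1+t_{A_l}\sigma_{A_l}).$$
Because $j$ is free, the first term contributes nothing to $\langle\sigma_j\rangle$. Hence
$$\langle\sigma_j\rangle=\sum_it_{A_i}q_i\langle\sigma_{A_i\setminus\{j\}}\rangle_i,\qquad\frac1{q_i}=\Big\langle\prod_{l\le i}(1+t_{A_l}\sigma_{A_l})\Big\rangle_i, \tag{3.9}$$
where $\langle\cdot\rangle_i$ denotes expectation with $A_1,\dots,A_i$ deleted. By (3.1), $\partial q_i\ge0$.

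Form a *child* by deleting $A_1,\dots,A_{i-1}$ and replacing $A_i$ by the hard check $B'=A_i\setminus\{j\}$. Its free set is $U\cup\{j\}$. Assume for now that every child is a state, that is, $A_i\cap U=\emptyset$. If the child has values $a'$ and $Q'$, then
$$\langle\sigma_{B'}\rangle_i=\frac{1-a'}{1+a'},\qquad-\partial\log\langle\sigma_{B'}\rangle_i=2Q'.$$
Let $\bar Q$ be the maximum of $0$ and of $Q'$ over all children. Then (3.9) gives $-\partial\langle\sigma_j\rangle\le2\bar Q\langle\sigma_j\rangle$. Equivalently,
$$\partial\mu^{(k)}\le\{1-(\mu^{(k)})^2\}\bar Q.$$
If $B\ne\emptyset$, the Cauchy–Schwarz inequality and $w\le\ell<1$ give
$$\sum_kw_k\{1-(\mu^{(k)})^2\}\le w-a^2/w\le\ell(1-a^2).$$
Substituting in (3.3) gives the following bound, which is trivial if $B=\emptyset$:
$$Q\le\frac\ell{1-\ell^2}+\ell\bar Q. \tag{3.10}$$

Start from a state of depth $0$ and pass to children repeatedly. The successive checks and freed variables trace a non-backtracking walk in the original incidence graph. If the check reached at depth $k\le g$ contained a variable freed before the last step, the graph would have a cycle of length at most $2k$. So all descendants down to depth $g$ are states, and (3.10) can be iterated $g$ times.

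*Step 2: states of depth $g$.* For $W\subseteq U$, let $T_W$ be the set of checks meeting $W$ in an odd number of variables. Summing over the free variables gives $a=\Sigma_1/\Sigma_0$, where
$$\Sigma_1=\sum_{W\subseteq U}\mu_{T_W\cup\{B\}},\qquad\Sigma_0=\sum_{W\subseteq U}\mu_{T_W}=\frac1{\mathbb P(x_i=0\text{ for all }i\in U)}.$$
The $\mu$'s here are computed in the subsystem with $U$ removed, in which all these sets are admissible. We have $\Sigma_0\ge1$ and $\partial\Sigma_0\ge0$. Lemma 3.1 and concavity give $\partial\Sigma_1\le C\Sigma_1\log(2^g/\Sigma_1)$. Thus
$$\partial a\le Ca\log(2^g/a)\le C(g+1).$$

Combining the two steps,
$$D\le K_0+\frac{\ell^g(g+1)}{1-\ell^2}\,C,\qquad K_0=\frac\ell{(1-\ell)(1-\ell^2)}.$$
Choose $g=g(\ell)$ so that the coefficient of $C$ is at most $M/2$. The definition of $C$ then yields $C\le\max\{2/\log(1/\ell),\,2K_0/M\}$, and (3.8) completes the proof. ∎

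### 3.4. Proof of Theorem 2.2

We use two standard facts about exponential families. First, for $h'>h$, Chernoff's bound applied to the event $\{S_N\ge F_N'(h')\}$ gives
$$\mathbb P_{\beta,h}(\hat h_N\ge h')\le\exp\Big\{-\int_h^{h'}(t-h)F_N''(t)\,dt\Big\}. \tag{3.11}$$
For $h'<h$, the same expression bounds $\mathbb P_{\beta,h}(\hat h_N\le h')$.

Second, suppose that under each of $h<h'$, some estimator has error less than $(h'-h)/2$ with probability at least $3/4$. The two distributions are then at total variation distance at least $1/2$. Adding Pinsker's inequality in the two directions gives
$$(h'-h)\{F_N'(h')-F_N'(h)\}\ge1. \tag{3.12}$$
The same holds with $\beta$ as the parameter.

*Proof of (1).* The Fisher information for $h$ is $F_N''(h)=\operatorname{Var}(S_N)\le\chi_p(h)N$.

For $\beta$ we use an inequality of Lebowitz [Le]. Let $f$ be a nonnegative combination of monomials, and let primes denote an independent copy. Ginibre's inequality [Gi] gives
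$$\mathbb E[(1-\sigma_B\sigma_B')(\sigma_j-\sigma_j')(f-f')]\ge0.$$
For $j\notin B$, expanding and dividing by $2\langle\sigma_B\rangle\langle\sigma_B\sigma_j\rangle$ yields
$$\frac{\operatorname{Cov}(\sigma_B\sigma_j,f)}{\langle\sigma_B\sigma_j\rangle}\le\frac{\operatorname{Cov}(\sigma_B,f)}{\langle\sigma_B\rangle}+\frac{\operatorname{Cov}(\sigma_j,f)}{\langle\sigma_B\rangle\langle\sigma_B\sigma_j\rangle}.$$
With $\rho=\tanh h$ we have $\langle\sigma_B\rangle\ge\rho^{|B|}$. It follows that $\operatorname{Cov}(\sigma_A,f)\le\rho^{-2p}\sum_{j\in A}\operatorname{Cov}(\sigma_j,f)$ whenever $|A|\le p$. Using this twice,
$$\operatorname{Var}(H_N)\le\rho^{-4p}\|J\|^2\chi_p(h)N.$$

Next, covariances are nonnegative, so
$$F_N''(t)\ge\sum_i\operatorname{Var}(\sigma_i)\ge N\operatorname{sech}^2(\beta\|J\|+t)\qquad(t>0).$$
Thus $cN\le F_N''\le KN$ in a neighborhood of $h$, and (3.11) gives $N^{1/2}$-consistency.

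Put $Y_N=N^{-1/2}(S_N-\mathbb ES_N)$. The upper bound on $F_N''$ shows that $\mathbb Ee^{\pm Y_N}$ is bounded, so $Y_N^2$ is uniformly integrable. Since $\mathbb EY_N^2\ge c$, the variable $Y_N$ does not tend to $0$ in probability. But $|Y_N|\le KN^{1/2}|\hat h_N-h|$ when $\hat h_N$ is near $h$. Hence $\hat h_N$ is not superefficient.

*Proof of (2).* Fix a compact interval in $(h_p^*,\infty)$, on which $F_N''\le KN$. Put $r_N=(25KN)^{-1/2}$. Let $E_j$ be the set of $h$ in this interval for which $\mathbb P_{\beta,h}(|\tilde h_N-h|\le r_N)\ge3/4$ for all $N\ge j$. Every point of superefficiency in the interval lies in some $E_j$.

If two points of $E_j$ were at a sufficiently small distance $\delta>0$, we could choose $N\ge j$ with $2r_N<\delta\le4r_N$. Then (3.12) would give $1\le KN\delta^2\le16/25$. So each $E_j$ is finite. The argument for $\beta$ is identical, using the bound on $\operatorname{Var}(H_N)$. ∎

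### 3.5. Proof of Theorem 2.3

*Proof of (1).* The set in question is contained in the union of the sets
$$E_j=\{h\in[-j,j]:\ \mathbb P_{\beta,h}(|\tilde h_N-h|\le jN^{-\gamma})\ge3/4\text{ for all }N\ge j\}.$$
Fix $j$. Let $\mathsf P(\delta)$ be the largest size of a subset of $E_j$ whose points are more than $\delta$ apart. For small $\delta$, take such a subset and put $N=\lceil(2j/\delta)^{1/\gamma}\rceil\ge j$.

By (3.12), $F_N'$ increases by at least $1/(2\delta)$ across each gap of length at most $2\delta$ between consecutive points. Since $F_N'$ is increasing and takes values in $[-N,N]$, there are at most $4N\delta=O(\delta^{-s})$ such gaps. Deleting their right endpoints leaves points more than $2\delta$ apart. Hence
$$\mathsf P(\delta)\le\mathsf P(2\delta)+O(\delta^{-s}).$$
Since $s>0$, iteration gives $\mathsf P(\delta)=O(\delta^{-s})$, which is the required covering bound. ∎

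For part (2) we need first-order transitions at prescribed fields. The following lemma is proved in Appendix B.

**Lemma 3.2.** *Let $I\subset(0,h_p^*)$ be a compact interval and let $\beta>0$. There are $c,L>0$ with the following property. For every $n\ge1$ and $b\in I$, some pure ferromagnet of order $p$ on $n$ spins has $\|J\|\le L$ and $\operatorname{Var}_{\beta,b}(S_n)\ge cn^2$.*

We call this ferromagnet a *block of size $n$ tuned to $b$*. Let $Y=S_n-\mathbb ES_n$ at the field $b$. Since $|Y|\le2n$, we have $\mathbb EY^+=\mathbb EY^-=\frac12\mathbb E|Y|\ge cn/4$. So the log-partition function $F$ of the block satisfies, for $\Delta>0$,
$$F(b\pm\Delta)-F(b)\mp\Delta F'(b)=\log\mathbb Ee^{\pm\Delta Y}\ge\log(cn\Delta/4). \tag{3.13}$$

*Proof of (2).* Write $E=\bigcup_jE_j$ as in the definition of thinness. If $\gamma=1$, take $s=0$ and let the $E_j$ be singletons. Choose $\Delta_0\in(0,1]$ and a compact interval $I\subset(0,h_p^*)$ containing the closed $2\Delta_0$-neighborhood of $E$.

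For $j,k\ge1$ with $\Delta_k:=2^kN^{-\gamma}\le\Delta_0$, let $\mathcal B_{j,k}$ be the set of points of $\Delta_k\mathbb Z$ within distance $2\Delta_k$ of $E_j$. After enlarging $C_j$, we have
$$|\mathcal B_{j,k}|\le C_j\Delta_k^{-s}\le C_jN^{1-\gamma}.$$
For each $b\in\mathcal B_{j,k}$, take a separate block tuned to $b$, of size
$$n_{j,k}=\Big\lfloor\frac{N^\gamma}{2^{j+1}k^2C_j}\Big\rfloor,$$
omitting blocks of size $0$. The blocks use at most $N\sum_j2^{-j-1}\sum_kk^{-2}<N$ spins. Leave the remaining spins isolated. The resulting model is pure and has interaction norm at most $L$.

Fix $h\in E_j$ and $k$, and write $\Delta=\Delta_k$. For large $N$, there is a block of size $n_{j,k}$ tuned to some $b\in[h+\Delta,h+2\Delta]$. Its log-partition function $F$ satisfies $F''\le F_N''$, because the blocks are independent. By convexity and (3.13),
$$\int_h^{h+3\Delta}(t-h)F_N''(t)\,dt\ge\Delta\{F'(b+\Delta)-F'(b)\}\ge\log(cn_{j,k}\Delta/4).$$
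The same argument applies to the left of $h$. Therefore (3.11) gives
$$\limsup_{N\to\infty}\mathbb P_{\beta,h}\big(N^\gamma|\hat h_N-h|\ge3\cdot2^k\big)\le\frac{2^{j+4}C_jk^2}{c\,2^k}.$$
The right side tends to $0$ as $k\to\infty$. ∎

## Appendix A. Proof of Theorem 2.1 (3)

Fix a rational $\alpha\in(0,1/6)$, and put
$$\lambda_c=\frac1{(p-1)(1-\alpha)},\qquad\ell_c=(p-1)\lambda_c<1.2.$$
We show that $\chi_{p,g}$ is infinite at the field $\frac12\log(1/\lambda_c)=h_p+\frac12\log(1-\alpha)$. The result then follows by monotonicity, on letting $\alpha\to0$.

Take $n$ checks with $p$ sockets each, all with the same $\theta\in(0,1)$, and let $m=np$. Take $(1-\alpha)m/2$ variables with two sockets and $\alpha m/3$ variables with three. Match the variable sockets to the check sockets uniformly at random, and let $n\to\infty$ through values for which these numbers are integers.

We use two standard properties of this configuration model (see [RU]). With probability bounded away from zero, it has no multiple edges and has girth greater than $g$. Also, it converges locally in probability to a random tree. In that tree each check has $p-1$ child variables, and each of these independently has one child check with probability $1-\alpha$ and two with probability $\alpha$.

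**Lemma A.1.** *There is $c_0=c_0(p,\alpha)>0$ such that, for every fixed $\theta\in(0,1)$, we have $\langle|x|\rangle\ge c_0m$ at $\lambda=\lambda_c$, with probability tending to one.*

*Proof.* By the Griffiths inequalities, setting distant variables to $0$ can only decrease $\mathbb P(x_i=1)$. So it suffices to work on the truncated tree.

For a check, let $X$ be the ratio of the partition functions of its subtree when its parent variable is $1$ and when it is $0$. At the truncation level $X=\theta$. Otherwise,
$$X=\frac{\theta+a}{1+\theta a},\qquad a=\frac{e_1+e_3+\cdots}{1+e_2+e_4+\cdots}=\tanh\sum_{j=1}^{p-1}\tanh^{-1}(\lambda_cY_j).$$
Here $e_k$ is the $k$th elementary symmetric polynomial in the $\lambda_cY_j$, and $Y_j$ is the product of the ratios of the one or two checks below the $j$th child.

The recursion is monotone. As the depth grows, $X$ increases to a random variable in $[\theta,1]$ whose law is a fixed point of the recursion. For this limit put $u=\mathbb EX\ge\theta$ and $v=\mathbb EX^2\ge u^2$. Then $\mathbb EY_j\le u$, $\mathbb EY_j^2\le v$, and
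$$\mathbb Ee_1=\ell_c\{(1-\alpha)u+\alpha u^2\}=u+\ell_c\alpha u^2.$$
Since $e_{2k}\le e_2^k$ and $e_2<1$, we have
$$e_1(1-e_2)\le a\le X\le\theta+e_1.$$
Expanding the product gives $\mathbb Ee_1e_2\le\ell_c^3uv/2$. The lower bound on $X$ therefore yields $v\ge2\alpha u/\ell_c^2\ge\alpha u$. The upper bound yields
$$v\le(\theta+\mathbb Ee_1)^2+\operatorname{Var}(e_1)\le(2.2u)^2+\frac{\ell_c^2}{p-1}v\le4.84u^2+0.72v.$$
So $v\le18u^2$, and hence $u\ge\alpha/18$, whatever the value of $\theta$.

A root variable of degree two has odds $\lambda_cXX'$, with $X'$ an independent copy of $X$. Its probability of being $1$ is at least half of this. There are at least $m/3$ such variables, so local convergence proves the lemma. ∎

**Lemma A.2.** *For every $\lambda_1\in(0,\lambda_c)$ there are $y_0\in(0,c_0/4)$ and $\theta\in(0,1)$ such that, with probability tending to one,*
$$\mathbb P_\lambda(y_0m\le|x|\le3y_0m)\le\tfrac12\qquad\text{for all }\lambda\le\lambda_1.$$

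*Proof.* Let $Z^{(k)}$ be the total weight, at $\lambda_1$, of the configurations in which the variables equal to $1$ own exactly $k$ sockets. Averaging over the matching,
$$\mathbb EZ^{(k)}=\binom mk^{-1}[w^k]f_1(w)\;[t^k]f_2(t),$$
where
$$f_1(w)=(1+\lambda_1w^2)^{(1-\alpha)m/2}(1+\lambda_1w^3)^{\alpha m/3},\qquad f_2(t)=\Big\{\sum_{i=0}^p\binom pi\theta^{\,i\bmod2}t^i\Big\}^n.$$
Put $y=k/m$ and $\zeta=1-\lambda_1/\lambda_c$. Bound the two coefficients by evaluating at $w=\sqrt{(p-1)y}$ and $t=\sqrt{y/(p-1)}$. Then $wt=y$, and
$$\log f_1(w)\le m\{(1-\zeta)y/2+O(y^{3/2})\},\qquad\log f_2(t)\le m\{\theta+y/2+O(y^{3/2})\},$$
with constants depending only on $p$. Also,
$$\binom mk\ge\frac{\exp\{m(-y\log y+y-y^2)\}}{m+1}.$$
Therefore
$$\mathbb EZ^{(k)}\le(m+1)\exp\{m(-\zeta y/2+K_py^{3/2}+\theta)\}.$$
Choose $y_0<c_0/4$ so small that $K_py^{3/2}\le\zeta y/4$ for $y\le9y_0$, and put $\theta=\zeta y_0/4$.

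The event in the lemma forces $y\in[2y_0,9y_0]$. Its total weight at $\lambda_1$ thus has exponentially small expectation. This weight is increasing in $\lambda$, and the partition function is at least $1$. Markov's inequality completes the proof. ∎

For large $m$, choose a hypergraph of girth greater than $g$ that satisfies both lemmas. Recall that $\partial\langle|x|\rangle=\operatorname{Var}|x|=\frac14\operatorname{Var}(S_N)$, and that $N\le m/2$. There are two cases.

- If $\langle|x|\rangle\le c_0m/2$ at $\lambda_1$, then Lemma A.1 and the mean value theorem give some $\lambda\le\lambda_c$ at which $\operatorname{Var}|x|\ge c_0m/\{2\log(\lambda_c/\lambda_1)\}$.

- Otherwise, by continuity, $\langle|x|\rangle=2y_0m$ at some $\lambda<\lambda_1$. At this value, Lemma A.2 gives $\operatorname{Var}|x|\ge y_0^2m^2/2$.

Let $m\to\infty$ and then $\lambda_1\uparrow\lambda_c$. We obtain arbitrarily large values of $\operatorname{Var}(S_N)/N$ at fields of at least $\frac12\log(1/\lambda_c)$. Since $\chi_{p,g}$ is nonincreasing, the proof is complete. ∎

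## Appendix B. Proof of Lemma 3.2

By rescaling the couplings, assume $\beta=1$. Write $I=[h_1,h_2]$. Choose $h_0\in(h_2,h_p^*)$ and $\epsilon_0>0$ with $h_2+p\epsilon_0<h_0$.

*Step 1: a pure model with large susceptibility.* Since $\chi_p(h_0)=\infty$, there are ferromagnets of order $p$ with arbitrarily large variance per spin at $h_0$. Add $p-1$ new spins to such a model, and use them to pad every hyperedge to size $p$. By the first Griffiths inequality, the new spins all equal $1$ with probability at least $2^{1-p}$. Conditionally on this event we recover the original model. So the variance is reduced by at most a factor $2^{p-1}$, and the number of spins grows by at most a factor $p$.

We may therefore fix a pure ferromagnet $G$, on $k$ spins, whose log-partition function $k\varphi(h)$ satisfies
$$\epsilon_0\,p(p-1)(\tanh h_0)^{p-2}>1/\varphi''(h_0). \tag{B.1}$$
The Legendre transform $\varphi^*$ is continuous on $[-1,1]$, and is smooth and convex in the interior. Put $t_0=\varphi'(h_0)\in[\tanh h_0,1)$. Then $(\varphi^*)'(t_0)=h_0$ and $(\varphi^*)''(t_0)=1/\varphi''(h_0)$.

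*Step 2: adding a Curie–Weiss term.* For $n$ divisible by $k$, take $n/k$ disjoint copies of $G$. Add to the Hamiltonian
$$\frac\epsilon{n^{p-1}}\sum_{i_1,\dots,i_p\text{ distinct}}\sigma_{i_1}\cdots\sigma_{i_p}=\epsilon n(S_n/n)^p+O(\epsilon).$$
The result is a pure ferromagnet, with interaction norm at most $\|J_G\|+p\epsilon$.

Suppose that $n\to\infty$ and that the coefficient and the field converge to $(\epsilon,b)$. By Cramér's theorem and Varadhan's lemma [DZ], $S_n/n$ concentrates on the set of maximizers of
$$\Psi_{\epsilon,b}(t)=\epsilon t^p+bt-\varphi^*(t),\qquad t\in[-1,1].$$
The following hold for all $b\in I$.

1. For $\epsilon=\epsilon_0$, every maximizer is less than $t_0$. Indeed, $\Psi'_{\epsilon_0,b}\le p\epsilon_0+h_2-h_0<0$ on $[t_0,1)$.

2. For a sufficiently large fixed $\epsilon_1$, every maximizer of $\Psi_{\epsilon_1,b}$ exceeds $t_0$. Indeed, a maximizer $t$ satisfies $1-t^p=O(1/\epsilon_1)$. If $p$ is even, negative maximizers are excluded because $\varphi^*$ is even and $b>0$.

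3. For $\epsilon\ge\epsilon_0$, the point $t_0$ is not a maximizer, since (B.1) gives $\Psi''_{\epsilon,b}(t_0)>0$.

By (1), (2) and the compactness of $I$, for all large $n$ and all $b\in I$ the mean of $S_n/n$ is below $t_0$ at $\epsilon_0$ and above $t_0$ at $\epsilon_1$. Choose $\epsilon(n,b)\in[\epsilon_0,\epsilon_1]$ at which the mean equals $t_0$.

With this choice, $\operatorname{Var}(S_n/n)$ is bounded away from zero, uniformly in $b\in I$ and large $n$. Otherwise, along a subsequence, the parameters would converge and $S_n/n$ would tend to $t_0$ in probability. This would contradict (3).

For large $n$ not divisible by $k$, add fewer than $k$ isolated spins. For the finitely many remaining $n$, use independent spins and decrease $c$. ∎
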